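# A Quadratic-Time Barrier for Entropic Risk Minimization in Extreme Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time needed to train a linear softmax classifier with $K$ classes on $n$ examples, a central instance of **compositional entropic risk minimization**. Sampling methods such as SCENT (Wei et al., 2026) run in time linear in $n+K$, but their guarantees carry a factor exponential in the range of the logits. We show that no algorithm can remove this factor unless the Hitting Set conjecture fails. There are three results.

(i) Under that conjecture, for all $\delta,\eta>0$ there is a constant $\gamma>0$ such that no algorithm running in time $(n+K)^{2-\delta}$ finds weights with cross-entropy at most $(1-\eta)\log K$, even on data **separable with margin $\gamma$**. The zero weights already attain $\log K$.

(ii) Reaching a small constant training error is equally hard.

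(iii) Finding a separating classifier at constant margin is **equivalent** to Orthogonal Vectors under subquadratic reductions.

The reductions are unconditional and restrict neither the algorithm nor the norm of its output.

## 1. Introduction

Let $(x_i,y_i)_{i=1}^n$ be examples with $x_i\in\mathbb R^d$, $\|x_i\|_2\le1$, and labels from $K$ classes. Our subject is the running time needed to solve

$$
\min_{W\in\mathcal W_B}F(W):=\frac1n\sum_{i=1}^n\ell_i(W),\qquad
\ell_i(W)=\log\sum_{k}\exp\langle w_k-w_{y_i},x_i\rangle, \tag{1}
$$

where $W=(w_k)_k$ and $\mathcal W_B=\{W:\max_k\|w_k\|_2\le B\}$. For very large $K$ this is extreme classification, the first example of what Wei et al. (2026) call compositional entropic risk minimization (**CERM**).

Two kinds of methods are available. Full-gradient methods compute all $nK$ logits and reach accuracy $\epsilon$ in time $nKd\cdot\mathrm{poly}(B/\epsilon)$. Sampling methods compute a few logits per step. For SCENT, Theorem 3.6 of Wei et al. with worst-case constants gives time $(n+K)d\,e^{O(B)}/\epsilon^2$ when $B\ge1$.

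The exponential factor matters. Since $F\ge\log K-2B$ on $\mathcal W_B$, a classifier with loss at most $\frac12\log K$ has $B=\Omega(\log K)$, and then $e^{O(B)}$ is a power of $K$. The natural goal is therefore an algorithm with cost sublinear in $K$ per example and polynomial in $B$. Such an algorithm could read the vectors and use hashing, hard-negative mining or fast matrix multiplication.

Existing lower bounds leave this possibility open. They (i) restrict the form of the algorithm, (ii) concern the evaluation of an output or gradient, which a learner need not perform, or (iii) require very high accuracy. We make the following contributions.

- We reduce Hitting Set to the task of finding any weights with $F(W)\le(1-\eta)\log K$. The data have constant margin, $d=O(\log K)$, and $n\le K^{1+\delta}$. The same reduction applies to small constant training error.
- We deduce that, under the Hitting Set conjecture, no algorithm solves (1) in time $(n+K)^{2-\delta}\mathrm{poly}(d)\,e^{o(B)}$, even to additive error $\frac12\log K$. Among algorithms linear in $n+K$, the dependence of SCENT on $B$ is thus optimal up to the constant in the exponent.
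- We prove that separating classifiers can be found in time $O(d(n+K)^{2-\delta})$, with a single $\delta>0$ for all constant margins, if and only if the Orthogonal Vectors conjecture is false.

## 2. Related Works

**Sampling methods.** Approaches to (1) include noise-contrastive estimation (Gutmann & Hyvärinen, 2010), stochastic updates on a lifted objective (Fagan & Iyengar, 2018; Wei et al., 2026), nearest-neighbor sampling (Mussmann et al., 2017), and hard-negative mining (Dahiya et al., 2023). Lin et al. (2025) show that sampled softmax estimators are biased. Wang & Yang (2025) prove lower bounds for a class of block-coordinate compositional methods. Neither result limits general algorithms.

**Fine-grained hardness in learning.** Backurs et al. (2017) prove conditional quadratic lower bounds for solving kernel problems and last-layer training to high accuracy. Alman & Song (2023; 2024) do so for attention and its gradient. Such reductions make one orthogonal pair change a computed number slightly. That approach cannot work at our accuracy, because $F(W)$ can be estimated on $\mathcal W_B$ from a small sample of examples. Table 1 compares the results.

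*Table 1. Conditional quadratic lower bounds against unrestricted algorithms.*

| Result | Task | Required accuracy |
|---|---|---|
| Backurs et al. (2017) | Kernel and last-layer risk minimization | Inverse polynomial or finer |
| Alman & Song (2023; 2024) | Attention and its gradient | Inverse polynomial |
| **This paper** | Training a linear softmax classifier | Loss $(1-\eta)\log K$ when the infimum is $0$ |

**Reduction techniques.** The closest work in technique is that of Rohatgi (2019), who derives hardness of approximate transport matchings from Hitting Set. We borrow his removal of high-degree vectors and his repeated halving of the unmatched vectors. Our constant gap comes from the set encoding of Rubinstein (2018), which builds on Abboud et al. (2017). Our reweighting is boosting (Freund & Schapire, 1997). The new ingredients are a separable dataset whose weights must reveal orthogonal pairs, and a decoding procedure that works when the learner barely improves on zero weights.

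**Status of the conjectures.** The Exponential Time Hypothesis, and hence its strong form, was refuted in 2026 (see MIT Hardness Group et al., 2026). So were the 3SUM and APSP hypotheses (Alman & Vassilevska Williams, 2026). We use none of these, and we know of no refutation of the two conjectures used here. Our theorems are stated as reductions, so they do not depend on either conjecture being true.

## 3. A Reduction to Training and its Analysis

An example is a *mistake* if some wrong class scores at least as high as its label. We write $\mathrm{err}(W)$ for the fraction of mistakes. A dataset has *margin $\gamma$* if some $W\in\mathcal W_1$ satisfies $\langle w_{y_i}-w_k,x_i\rangle\ge\gamma$ for all $i$ and all $k\ne y_i$. Examples may repeat.

Algorithms are randomized, succeed with probability $2/3$, and read and write rationals with polylogarithmically many bits. The notation $\tilde O$ hides polylogarithmic factors, and input sizes are assumed sufficiently large.

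Let $\mathcal A,\mathcal B$ be lists of $N$ vectors in $\{0,1\}^{c\log N}$. Call $a\in\mathcal A$ and $b\in\mathcal B$ *partners* if $\langle a,b\rangle=0$.

- **Orthogonal Vectors (OV)** asks whether some $a$ has a partner.
- **Hitting Set (HS)** asks whether some $a$ has no partner.

The conjecture for each problem says that for every $\delta>0$ there is a $c$ for which time $O(N^{2-\delta})$ is impossible. The HS conjecture implies the OV conjecture (Abboud et al., 2016).

The idea is to color the vectors of $\mathcal A$ and to create classes for the vectors of $\mathcal B$. Each class will have to select, through its weights, a color that its partners do not use. Repeating this for logarithmically many colorings leaves few possible partners to check.

We first express orthogonality as set containment with a gap. All proofs for this section are in Appendix A.

**Lemma 3.1.** *Fix $c\ge1$ and $\mu\in(0,1/2)$. There are integer constants $\Sigma,J$ such that the following can be computed in time $\tilde O(N^{1+\mu})$ with probability $1-o(1)$:*

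- *a perfect square $R=\Theta(\log N)$, and a set $U$ of size $\Sigma R$ partitioned into blocks $U_1,\dots,U_J$ of size at most $\mu\log_2N$;*
- *a set $P_a\subseteq U$ of size $R$ for each $a\in\mathcal A$;*
- *a list $\mathcal Z$ of candidates with $N\le|\mathcal Z|\le N^{1+\mu}$, where each $z$ has a parent $b(z)\in\mathcal B$, a set $Q_z\subseteq U$, and a unit vector $h_z\in\mathbb R^R$.*

*They have three properties.*

1. *If $a,b$ are partners, then $P_a\subseteq Q_z$ for some $z$ with parent $b$.*
2. *If $a,b(z)$ are not partners, then $|P_a\setminus Q_z|\ge R/4$.*
3. *If $z\ne z'$, then $|\langle h_z,h_{z'}\rangle|\le1/2$.*

Fix a constant $q\ge2$. A nonempty $X\subseteq\mathcal A$ is *$q$-sparse* if every $b$ has fewer than $q$ partners in $X$. Given such an $X$, a coloring $\chi:X\to[q]$, and $\rho\in(0,1]$, we build a classification problem.

The classes are $0$ and the pairs $(z,\sigma)\in\mathcal Z\times\{\pm1\}$, so $K=2|\mathcal Z|+1$. The feature space is $\mathbb R^U\times\mathbb R^q\times\mathbb R^R$. There are four types of examples.

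| Type | One for each | Feature vector | Label |
|---|---|---|---|
| Identity | $(z,\sigma)$ | $(0,\ 0,\ \rho\sigma h_z)$ | $(z,\sigma)$ |
| Face | $(z,\sigma)$, $j\in[J]$, $S\subseteq Q_z\cap U_j$ | $(\mathbf 1_S/\sqrt R,\ 0,\ \sigma h_z)$ | $(z,\sigma)$ |
| Link | $(z,\sigma)$ | $(0,\ -\mathbf 1/q,\ (2J+2)\sigma h_z)$ | $0$ |
| Query | $a\in X$ | $(\mathbf 1_{P_a}/\sqrt R,\ e_{\chi(a)},\ 0)$ | $0$ |

**Lemma 3.2.** *After division by $D=\Sigma+2J+3$, these examples lie in the unit ball and have margin $c_1\rho$, where $c_1>0$ depends only on $\Sigma,J,q$.*

We give the learner the rescaled examples and divide its output by $D$, so we may work with the vectors in the table. Subtracting $w_0$ from all weights changes neither losses nor mistakes, so we also take $w_0=0$.

For $k=(z,\sigma)$, write $w_k=(u_k,t_k,v_k)$. The *confidence* of $k$ is $\lambda_k=\langle v_k,\sigma h_z\rangle$. Its *vote* is a color $r$ maximizing $t_{k,r}$. Define the *deficit* of an example $x$ by

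$$
\phi(x)=\begin{cases}
-\langle w_k,x\rangle&\text{if $x$ is a face of $k$},\\
\langle w_k,x\rangle&\text{if $x$ is the link of $k$},\\
\max_{k\ne0}\langle w_k,x\rangle&\text{if $x$ is a query}.
\end{cases}
$$

In each case, $\phi$ is the score of a wrong class minus the score of the label. Hence the loss is at least $\phi$, and $\phi\ge0$ implies a mistake. The next lemma is the key step: a confident vote for a partner's color forces a large deficit.

**Lemma 3.3.** *Suppose $a\in X$, $P_a\subseteq Q_z$, and $k=(z,\sigma)$ votes for $\chi(a)$. Consider the query of $a$, the link of $k$, and the $J$ faces of $k$ with $S=P_a\cap U_j$. One of them has deficit at least $\lambda_k$.*

A learner may ignore most classes and sacrifice particular faces. Algorithm 1 prevents this by reweighting. Let $1/\eta\ge2$ be an integer that is at most polylogarithmic in $K$, and set

$$
\beta=\frac{\eta}{64q^2(J+1)},\qquad \rho=\frac{\eta^2\beta}{200}.
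$$

We consider two guarantees, each with its own threshold $\Lambda$:

- **Loss guarantee:** $F(W)\le(1-\eta)\log K$, with $\Lambda=\lceil24\log K/(\eta\beta)\rceil$.
- **Error guarantee:** $\mathrm{err}(W)\le\beta/54$, with $\eta=1/2$ and $\Lambda=0$.

Call $z$ *active* if $\lambda_{(z,\sigma)}>\Lambda$ for some $\sigma$. Call an example *violated* if its deficit exceeds $\Lambda$. Let $\mathcal G$ be the collection of faces and links, and let $G=|\mathcal G|+N$.

> **Algorithm 1: Coloring the candidates with a learner**
>
> Repeat for $H=\lceil10\log_2G/\beta\rceil$ rounds:
>
> 1. Set $p(z)\propto2^{-\#\{\text{earlier rounds with $z$ active}\}}$ on $\mathcal Z$.
> 2. Set $p'(x)\propto2^{\#\{\text{earlier rounds with $x$ violated}\}}$ on $\mathcal G$.
> 3. Take $\lceil12Gp(z)/\eta\rceil$ copies of both identity examples of each $z$, $\lceil Gp'(x)\rceil$ copies of each $x\in\mathcal G$, and $\lceil G/|X|\rceil$ copies of each query.
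> 4. Run the learner until its output satisfies $p(\text{active})\ge\eta/2$ and $p'(\text{violated})\le\beta$, and violates at most a $3\beta/2$ fraction of $\lceil10\beta^{-2}\log N\rceil$ freshly sampled queries.
> 5. For each active $z$, record the vote of one class $(z,\sigma)$ with confidence above $\Lambda$.
>
> Return the most frequent recorded vote $r(z)$ of each $z$.

### 3.1. Hardness Analysis

We first show that either guarantee suffices for one round.

**Lemma 3.4.** *If $W$ meets the loss guarantee or the error guarantee on the dataset of step 3, then $p(\text{active})\ge\eta/2$, $p'(\text{violated})\le\beta$, and at most $\beta|X|$ queries are violated.*

Say that $a\in X$ is *in conflict* if some $z$ has $P_a\subseteq Q_z$ and $r(z)=\chi(a)$.

**Lemma 3.5.** *Suppose the learner meets its guarantee with probability $2/3$ on every dataset of step 3. With probability at least $1-N^{-2}$, Algorithm 1 leaves at most $|X|/(4q)$ elements in conflict, makes $\tilde O(1)$ calls with $n+K=\tilde O(KN^\mu)$, and spends $\tilde O(KN^\mu)$ additional time.*

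We can now state the main result.

**Theorem 3.6.** *For every $\delta\in(0,1)$ there is a $\delta'>0$ such that, for every $c\ge1$, there are constants $\gamma_0,\epsilon_0>0$ with the following property. Suppose a learner performs one of these tasks in time $(n+K)^{2-\delta}\mathrm{poly}(d)$:*

- *(a) on data with margin $\gamma_0\eta^3$, return $W$ with $F(W)\le(1-\eta)\log K$, where the integer $1/\eta\ge2$ is constant or polylogarithmic in $K$;*
- *(b) on data with margin $\gamma_0$, return $W$ with $\mathrm{err}(W)\le\epsilon_0$;*
- *(c) on data with margin $\gamma_0$, return $W$ with $\mathrm{err}(W)=0$.*

*In cases (a) and (b), HS in dimension $c\log N$ can be solved in time $O(N^{2-\delta'})$. In case (c), so can OV. The learner is only called with $d=O(\log K)$ and $n\le K^{1+\delta}$.*

**Remark:** Taking $1/\eta=\lceil\log^2K\rceil$ shows that, at inverse polylogarithmic margin, even loss $\log K-1/\log K$ is hard to reach. Case (b) also covers the multiclass hinge loss, which bounds the training error from above.

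**Corollary 3.7.** *Assume the HS conjecture, and let $\delta>0$ and $f(B)=e^{o(B)}$. No algorithm running in time $(n+K)^{2-\delta}\mathrm{poly}(d)f(B)$ returns $W$ with*

$$
F(W)\le\min_{\mathcal W_B}F+\tfrac12\log K .
$$

## 4. Analysis of the Converse

Theorem 3.6 raises two questions. Is a conjecture about OV needed, and must the margin depend on $\delta$? We answer both by reducing training to *batch nearest neighbors* (**BNN**). In BNN, we are given two lists of $s$ strings in $\{0,1\}^{c\log s}$ and must find, for each string in the first list, a Hamming-nearest string in the second.

The tools in this section are standard, and the proofs are in Appendix B. We describe arithmetic and random sampling as exact. Each step tolerates inverse polynomial rounding error.

**Lemma 4.1** (after Chen & Williams, 2019). *If OV takes time $O(s^{2-\delta})$ for every $c$, where $\delta\in(0,1)$, then BNN takes time $O(s^{2-\delta/5})$ for every $c$.*

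**Theorem 4.2.** *For every $C\ge1$ there is a $c=O(C^2)$ with the following property. Suppose BNN in dimension $c\log s$ takes time $O(s^{2-\delta})$, where $\delta\le1/2$. Put $N=n+K$.*

1. *For any dataset, $B\le C\log N$, and $\epsilon\in[1/N,1]$, problem (1) can be solved to additive error $\epsilon$ in time $\tilde O(dN^{2-\delta/2}\epsilon^{-3})$.*
2. *For data with margin $3/C$, weights with zero error can be found in time $\tilde O(dN^{2-\delta/2})$.*

Theorem 3.6(c), Lemma 4.1 and Theorem 4.2 together give an exact characterization.

**Corollary 4.3.** *The OV conjecture is false if and only if there is a $\delta>0$ such that, for every constant $\gamma>0$, data with margin $\gamma$ can be separated in time $O(d(n+K)^{2-\delta})$.*

**Remark:** Alman & Williams (2015) solve BNN in randomized time $s^{2-1/O(c\log^2c)}$. Theorem 4.2 therefore gives an exponent below $2$ for each fixed margin and each fixed $C$. Theorem 3.6 says that, under the conjectures, these exponents must tend to $2$. The order of its quantifiers is thus necessary.

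## 5. Conclusion and Discussion

We have shown that, under the HS conjecture, the exponential factor in sampling methods for extreme classification cannot be removed by any truly subquadratic algorithm. The barrier already applies to improving on the uniform predictor for separable data. For exact separation, the OV conjecture is both necessary and sufficient for hardness.

The results have limits. They are worst-case statements, and the constants $\gamma_0,\epsilon_0$ are very small. They concern explicit linear weights, so they do not cover other predictors such as label trees. Finally, approximate minimization of (1) at radius $O(\log K)$ is placed between HS and OV, and we do not know whether it is equivalent to either.

## Appendix A. Proofs of Results in Section 3

### A.1. Properties of the Dataset

We use Theorem 3.1 of Rubinstein (2018). For every $T\in[2,m]$, it gives a polynomial-time protocol for deciding whether two subsets of $[m]$, held by Alice and Bob, are disjoint:

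1. Merlin sends Alice $O(m\log T/T)$ bits.
2. Alice and Bob toss $O(\log m)$ shared coins.
3. Bob sends Alice $O(T\log T)$ bits, and she accepts or rejects.

For disjoint sets, some message of Merlin is always accepted. Otherwise every message is accepted with probability at most $1/2$.

**Proof of Lemma 3.1.** Take $m=c\log N$. Choose a constant $T$ so that Merlin has at most $N^\mu$ messages, and let $\Sigma$ be the number of messages of Bob. Alice holds $b$ and Bob holds $a$. A candidate $z$ consists of a parent $b$ and a message of Merlin.

Let $R$ be the least square that is at least $48\log N$. Draw $R$ independent coin strings and put $U=[R]\times[\Sigma]$. Let $P_a$ contain $(j,\xi)$ when Bob sends $\xi$ on the $j$th string. Let $Q_z$ contain $(j,\xi)$ when Alice accepts $\xi$ on that string.

Property 1 follows from perfect completeness. For a given pair $a,z$, Hoeffding's inequality shows that property 2 fails with probability at most $e^{-R/8}\le N^{-6}$. Draw the $h_z$ independently and uniformly from $\{\pm R^{-1/2}\}^R$. Property 3 then fails for a given pair with probability at most $2e^{-R/8}$. There are at most $N^3$ pairs of each kind, so a union bound applies. Since $|U|=O(\log N)$, a constant number of blocks suffices. ∎

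**Proof of Lemma 3.2.** Since $X$ is $q$-sparse, each $z$ has a color $r^*(z)$ used by no partner of $b(z)$ in $X$. Put $M=q(2J+4)$, $w_0^*=0$, and

$$
w^*_{(z,\sigma)}=\Big(-\frac{4M}{\sqrt R}\mathbf 1_{U\setminus Q_z},\ \ Me_{r^*(z)}-\mathbf 1,\ \ \sigma h_z\Big).
$$

The first block never contributes positively to a score. We check the four types.

- On an identity example, the label scores $\rho$ and every other class scores at most $\rho/2$.
- On a face, the label scores $1$ because $S\subseteq Q_z$. Every other class scores at most $1/2$.
- On a link, every nonzero class scores at most $-(M/q-1)+(2J+2)=-1$.
- On the query of $a$, a class $(z,\sigma)$ with $r^*(z)\ne\chi(a)$ scores at most $-1$. If $r^*(z)=\chi(a)$, then $a$ and $b(z)$ are not partners. Property 2 bounds the score by $-M+(M-1)=-1$.

Every gap is therefore at least $\rho/2$. The examples have norm at most $D$, and the weights have norm at most $D'=4M\sqrt\Sigma+M+q+1$. Take $c_1=1/(2DD')$. ∎

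**Proof of Lemma 3.3.** The sets $P_a\cap U_j$ partition $P_a$, so

$$
x^{\rm query}+x^{\rm link}-\sum_{j=1}^Jx_j^{\rm face}
=\big(0,\ e_{\chi(a)}-\mathbf 1/q,\ (J+2)\sigma h_z\big).
$$

Taking the inner product with $w_k$ shows that the $J+2$ deficits sum to at least

$$
t_{k,\chi(a)}-\frac1q\sum_rt_{k,r}+(J+2)\lambda_k .
$$

This is at least $(J+2)\lambda_k$, because $\chi(a)$ maximizes $t_{k,r}$. ∎

### A.2. Analysis of Algorithm 1

**Proof of Lemma 3.4.** Put $V=12G/\eta$. Step 3 creates at most $2V+2G$ identity examples, $2G$ faces and links, and $2G$ queries. Thus

$$
n\le2V+6G=2V(1+\eta/4).
$$

*Loss guarantee.* All losses are nonnegative, and their sum is at most

$$
2V(1+\eta/4)(1-\eta)\log K\le2V(1-3\eta/4)\log K. \tag{2}
$$

The two identity examples of $z$ are opposite vectors $\pm x$. By Cauchy–Schwarz,

$$
\Big(\sum_ke^{\langle w_k,x\rangle}\Big)\Big(\sum_ke^{-\langle w_k,x\rangle}\Big)\ge K^2 .
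$$

Their losses therefore sum to at least $2\log K-\rho(\lambda_{(z,+)}+\lambda_{(z,-)})$. Our parameters satisfy $\rho\Lambda\le(\eta/4)\log K$, so for inactive $z$ this sum is at least $2(1-\eta/4)\log K$. Comparing with (2) gives

$$
p(\text{inactive})\le\frac{1-3\eta/4}{1-\eta/4}\le1-\frac\eta2 .
$$

Each violated example has loss above $\Lambda$. By (2), there are at most $2V\log K/\Lambda\le\beta G$ of them, counted with multiplicity. The multiplicities in step 3 now give the other two claims.

*Error guarantee.* Here $V=24G$ and $n\le54G$, so there are at most $\beta G$ mistakes. Every violated example is a mistake, which gives the two claims about violations. The identity examples of an inactive $z$ are also mistakes, because class $0$ scores at least as high as the label. Hence $p(\text{inactive})\le\beta G/V\le1/2$. ∎

We need a standard fact about reweighting.

**Lemma A.1.** *Let $\Omega$ be finite, $\alpha\in(0,1]$, and $H\ge5\log_2|\Omega|/\alpha$. A subset of $\Omega$ is marked in each of $H$ rounds. Let $m(\omega)$ count the marks on $\omega$ so far.*

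1. *If each marked set has mass at most $\alpha$ under the current distribution proportional to $2^{m(\omega)}$, every element receives at most $2\alpha H$ marks.*
2. *If each marked set has mass at least $\alpha$ under the current distribution proportional to $2^{-m(\omega)}$, every element receives at least $\alpha H/2$ marks.*

**Proof.** In the first case, $\sum_\omega2^{m(\omega)}$ grows by a factor of at most $1+\alpha$ per round. At the end,
$$m(\omega)\le\log_2|\Omega|+\alpha H\log_2e\le2\alpha H.$$
In the second case, $\sum_\omega2^{-m(\omega)}$ is multiplied by at most $1-\alpha/2$ per round. At the end,
$$m(\omega)\ge\tfrac12\alpha H\log_2e-\log_2|\Omega|\ge\alpha H/2.\qquad∎$$

**Proof of Lemma 3.5.** Each class has at most $JN^\mu$ faces, so $G=O(KN^\mu)$. Each confidence, face deficit and link deficit takes $O(d)$ operations. Each sampled query takes $O(Kd)$. This gives the size and time bounds per call.

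By Hoeffding's inequality, the sampled fraction in step 4 is within $\beta/2$ of the true fraction except with probability $2N^{-5}$. Combining this with Lemma 3.4, the following holds with probability at least $1-N^{-2}$: every round ends after $O(\log N)$ calls, and every accepted output violates at most $2\beta|X|$ queries. We assume this event.

By Lemma A.1, every face and link is violated in at most $2\beta H$ rounds, and every $z$ is active in at least $\eta H/4$ rounds. Thus $r(z)$ receives at least $\eta H/(4q)$ votes.

Suppose $a$ is in conflict through $z$, and consider a round in which $z$ records the vote $r(z)$. By Lemma 3.3, either the query of $a$ is violated, or one of $2(J+1)$ fixed faces and links is violated. The factor $2$ accounts for the two signs. The second alternative occurs in at most $4(J+1)\beta H\le\eta H/(8q)$ rounds. Hence the query of $a$ is violated in at least $\eta H/(8q)$ rounds.

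There are at most $2\beta H|X|$ query violations in total. The number of elements in conflict is therefore at most $16q\beta|X|/\eta\le|X|/(4q)$. ∎

### A.3. Proof of Theorem 3.6

Set

$$
\theta=\delta/8,\qquad q=\lceil3/\theta\rceil,\qquad \mu=\frac1{32q\log q},\qquad\delta'=\mu/2 .
$$

These depend only on $\delta$, and $\mu\le\delta/16$. Apply Lemma 3.1 with this $\mu$. Let $\epsilon_0$ be the value of $\beta/54$ at $\eta=1/2$.

In Algorithm 1, $\rho$ is a constant multiple of $\eta^3$. By Lemma 3.2, a sufficiently small $\gamma_0$ ensures that every dataset below has the margin required by the learner. Also $d=O(\log K)$ and $n=\tilde O(KN^\mu)\le K^{1+\delta}$. One call, including its overhead, costs

$$
\tilde O\big(N^{(1+2\mu)(2-\delta)}\big)=\tilde O(N^{2-3\delta/4}). \tag{3}
$$

**Cases (a) and (b).**

*Step 1: removing high degrees.* Process each $b\in\mathcal B$ in turn. Sample $\lceil4N^{1-\theta}\log N\rceil$ elements of the original list $\mathcal A$. If one is an undeleted partner of $b$, scan $\mathcal A$ and delete all partners of $b$. These deletions do not change the answer to HS.

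If $b$ has at least $N^\theta$ undeleted partners, the scan is missed with probability at most $N^{-4}$. So with probability $1-o(1)$, every $b$ ends with fewer than $N^\theta$ partners.

At most $N^{1-\theta/2}$ scans delete $N^{\theta/2}$ or more elements. A vector with fewer than $N^{\theta/2}$ undeleted partners triggers a scan with probability $\tilde O(N^{-\theta/2})$. The expected time is therefore $\tilde O(N^{2-\theta/2})$.

*Step 2: forming sparse chunks.* Assign the remaining elements independently and uniformly to $g=\lceil N^{2\theta}\rceil$ chunks. The probability that some $b$ has $q$ partners in one chunk is at most

$$
Ng\,(N^\theta/g)^q\le gN^{-2}=o(1).
$$

By a Chernoff bound, all chunks have size at most $2N/g$ with probability $1-o(1)$. We assume both properties.

*Step 3: decoding.* Let $X$ be a nonempty subset of a chunk, and let $L=\lceil\log_q(2N/g)\rceil$. Give the elements of $X$ distinct names in $[q]^L$. For each position $l$, run Algorithm 1 with $\chi(a)$ equal to the $l$th digit of the name of $a$. Call its output $r_l$.

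For each $z$, enumerate all strings that agree with $(r_1(z),\dots,r_L(z))$ in at most $L/(2q)$ positions. Whenever such a string names an element $a$, test whether $a$ and $b(z)$ are partners.

The number of agreements with a uniform string is binomial with mean $L/q$. Since $\sqrt N\le q^L\le2qN/g$, a Chernoff bound shows that the number of enumerated strings per candidate is at most

$$
q^Le^{-L/(8q)}\le(2qN/g)\,N^{-2\mu}. \tag{4}
$$

They can be generated in $\tilde O(1)$ time each, by choosing the agreeing positions and then the other digits.

By Lemma 3.5, the average element of $X$ is in conflict in at most $L/(4q)$ positions. So at least half of the elements are in conflict in at most $L/(2q)$ positions. Let $a$ be such an element, and suppose it has a partner $b$. Choose $z$ with parent $b$ and $P_a\subseteq Q_z$. Every position where the name of $a$ agrees with $r_l(z)$ is a conflict. Hence that name is enumerated for $z$, and the partner is found.

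*Step 4: deciding HS.* Start with $X$ equal to a whole chunk and run Step 3. If partners are found for fewer than half of $X$, some element has no partner, and we answer yes. Otherwise delete the matched elements and repeat. If all chunks become empty, answer no.

Each chunk needs $O(\log N)$ repetitions. There are thus $\tilde O(g)$ runs of Algorithm 1, and all succeed with probability $1-o(1)$. By (3), they cost $\tilde O(N^{2-\delta/2})$ in total. By (4), enumeration costs

$$
\tilde O\big(g\cdot N^{1+\mu}\cdot(N/g)N^{-2\mu}\big)=\tilde O(N^{2-\mu}).
$$

Stop the computation after time $O(N^{2-\delta'})$. By Markov's inequality for Step 1, this adds only $o(1)$ to the failure probability.

**Case (c).** Test $\lceil4N^{2-\theta}\log N\rceil$ random pairs. If there are at least $N^\theta$ orthogonal pairs, this finds one with probability $1-o(1)$. We may therefore assume that there are fewer.

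Split $\mathcal A$ randomly into $\lceil N^{3\theta}\rceil$ chunks. With probability at least $1-N^{-\theta}$, no chunk contains two elements that have partners. Every nonempty chunk is then $2$-sparse.

For each chunk and each bit position of the indices in $\mathcal A$, color the elements by that bit. Build the dataset with two colors, $\rho=1$, and one copy of each example. If $W$ makes no mistakes, all confidences are positive and all deficits are negative. By Lemma 3.3, whenever $P_a\subseteq Q_z$, class $(z,+)$ votes for the color opposite to $\chi(a)$.

Take the majority vote over $O(\log N)$ independent calls. With probability $1-o(1)$, the complemented votes spell the index of $a$ for every such pair $a,z$. Testing one index per candidate and chunk therefore decides OV. By (3), the total time is

$$
\tilde O\big(N^{2-\theta}+N^{3\theta+2-3\delta/4}\big)=O(N^{2-\delta'}).\qquad∎
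$$

**Proof of Corollary 3.7.** We may assume $\delta<1$. For data with constant margin $\gamma$, take $B=(\log K)/\gamma$. Scaling the separator gives $\min_{\mathcal W_B}F\le\log2$, so the output has loss at most $\frac23\log K$ for large $K$. Moreover, $f(B)=K^{o(1)}$. The algorithm therefore performs task (a) with $\eta=1/3$ and exponent $2-\delta/2$ at every constant margin. Theorem 3.6 then solves HS with one exponent below $2$ for every $c$, a contradiction. ∎

## Appendix B. Proofs of Results in Section 4

### B.1. From Orthogonal Vectors to Softmax Sampling

**Proof of Lemma 4.1.** We first find a partner for every vector that has one, following Vassilevska Williams & Williams (2010). Split both lists into groups of size about $\sqrt s$. For each pair of groups, while an orthogonal pair remains, locate one by halving and delete its member of the first list. This takes $\tilde O(s)$ calls on lists of size $\sqrt s$, including repetitions to reduce the error probability. The time is $\tilde O(s^{2-\delta/2})$.

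Now split strings of length $m=c\log s$ into blocks of constant length $l$. There are at most $(l+1)^{\lceil m/l\rceil}$ sequences of blockwise distances. For large $l$, this is at most $s^{\delta/4}$.

Fix one sequence. Encode each block of a first-list string by its indicator in $\{0,1\}^{2^l}$. Encode each block of a second-list string by the indicator of all blocks *not* at the prescribed distance from it. Two encodings are orthogonal exactly when the strings have the prescribed distances, and their dimension is $O(\log s)$. Run the search above for every sequence and keep the closest string found. The time is $\tilde O(s^{2-\delta/4})$. ∎

**Lemma B.1.** *Under the hypothesis of Theorem 4.2, let $W\in\mathcal W_{C\log N}$. There is a preprocessing step that takes time $\tilde O(dN^{2-\delta/2})$ and succeeds with probability $1-N^{-2}$. After it succeeds, independent samples from $p_{ik}\propto e^{\langle w_k,x_i\rangle}$ can be drawn for any $i$ in expected time $\tilde O(dN^{3/4})$ each.*

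**Proof.** Pad $x_i$ and $w_k/(C\log N)$ to unit vectors, using a different extra coordinate for the two families. The score is then $C\log N$ times the cosine of their angle.

A random hyperplane separates two vectors with probability equal to their angle divided by $\pi$ (Charikar, 2002). With $O(C^2\log N)$ hyperplanes, Hamming distances estimate all angles to within $1/(8C)$, except with probability $N^{-3}$. Within any group of classes, a Hamming-nearest class then has score within $\Delta=\frac14\log N$ of the best.

Split the examples and the classes into groups of size at most $s=\lceil\sqrt N\rceil$. Run BNN on every pair of groups, repeating $O(\log N)$ times and keeping the closest answers. For example $i$ and class group $j$, compute the exact score $m_{ij}$ of the returned class. The total time is $\tilde O(s^{4-\delta}+dNs)$, which is within the claimed bound.

To sample for $i$, draw $j$ with probability proportional to $e^{m_{ij}}$, using precomputed partial sums. Choose one of its $s$ slots uniformly, rejecting if it is empty. Accept the class $k$ in that slot with probability $e^{\langle w_k,x_i\rangle-m_{ij}-\Delta}\le1$. One trial returns $k$ with probability

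$$
\frac{e^{\langle w_k,x_i\rangle}}{s\,e^\Delta\sum_je^{m_{ij}}},
$$

so accepted samples have the required law. The $m_{ij}$ are scores of distinct classes. Hence a trial succeeds with probability at least $1/(se^\Delta)=\Omega(N^{-3/4})$. ∎

### B.2. Proof of Theorem 4.2

**Part 1.** We use Frank–Wolfe with an inexact gradient (see Jaggi, 2013). The gradient blocks are

$$
\nabla_kF=\frac1n\sum_i\big(p_{ik}-\mathbf 1[y_i=k]\big)x_i .
$$

Compute the label term exactly. Estimate the other term from $m$ independent pairs $(i,k)$, with $i$ uniform and $k\sim p_i$. Put $\pi_k=\frac1n\sum_ip_{ik}$. The resulting estimate satisfies $\mathbb E\|\hat g_k-\nabla_kF\|^2\le\pi_k/m$, and therefore

$$
\mathbb E\sum_k\|\hat g_k-\nabla_kF\|\le\sqrt{K/m}.
$$

Start from $W_0=0$ and set $W_{t+1}=(1-\tau_t)W_t+\tau_tS_t$, where $\tau_t=2/(t+2)$. The $k$th block of $S_t$ is $-B\hat g_k/\|\hat g_k\|$, or zero if $\hat g_k=0$.

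Along a direction whose blocks have norm at most $2B$, the second derivative of $F$ is an average of variances, each at most $4B^2$. Let $e_t=\mathbb EF(W_t)-\min_{\mathcal W_B}F$. Convexity and the choice of $S_t$ give

$$
e_{t+1}\le(1-\tau_t)e_t+2B\tau_t\sqrt{K/m}+2B^2\tau_t^2 .
$$

By induction, $e_T\le2B\sqrt{K/m}+8B^2/(T+2)$ for $T\ge1$. Thus $T=\tilde O(1/\epsilon)$ and $m=\tilde O(N/\epsilon^2)$ give $e_T\le\epsilon/10$.

Implement the sampling with Lemma B.1. Except with probability $o(1)$, every preprocessing step succeeds and the run coincides with one using exact samples. The expected cost of such a run is

$$
\tilde O\big(dN^{2-\delta/2}/\epsilon+dN^{7/4}/\epsilon^3\big),
$$

and $7/4\le2-\delta/2$. Markov's inequality, applied to the objective gap and to the running time, proves part 1.

**Part 2.** Take $B=C\log N$. The scaled separator has loss at most $N^{-2}$ on every example. On $\mathcal W_B$, every loss is at most $\ell_{\max}=2B+\log K$. Set $\alpha=1/(8\ell_{\max})$.

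Run $H=\lceil5\log_2N/\alpha\rceil$ rounds of the first scheme in Lemma A.1 on the examples. Given the current distribution $p$, take $\lceil np(i)\rceil$ copies of example $i$. This creates at most $2n$ examples. Apply part 1 with $\epsilon=\alpha/40$. On success, the average loss on the copies is at most $\alpha/20$, so $\sum_ip(i)\ell_i\le\alpha/10$.

Use Lemma B.1 to estimate every $p_{iy_i}$ to within $0.05$ from $O(\log N)$ samples. Mark $i$ if its estimate is below $0.85$. Marked examples have loss above $0.1$, and unmarked examples have loss below $0.23$. After a successful call, the marked mass is therefore at most $\alpha$. Check this condition and repeat the call if it fails. With probability $1-o(1)$, all estimates are accurate and every round needs $O(\log N)$ calls.

Let $\bar W$ be the average of the accepted outputs. By Lemma A.1, each example is marked in at most $2\alpha H$ rounds. Convexity gives

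$$
\ell_i(\bar W)\le0.23+2\alpha\ell_{\max}=0.48<\log2\qquad\text{for every }i.
$$

A mistake has loss at least $\log2$, so $\bar W$ makes none. Since $H$ and $1/\alpha$ are polylogarithmic, the total time is $\tilde O(dN^{2-\delta/2})$. ∎
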